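\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\fR}{\mathscr R}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\begin{document}

\title{Polynomial Learning of Gaussian Mixtures from Moment Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belkin and Sinha proved that the parameters of a high-dimensional Gaussian
mixture with any fixed number of components can be learned in polynomial time,
assuming only that they are bounded and identifiable. We give a short,
self-contained proof of their theorem.

The proof first estimates the moments of the \emph{parameters}, that is, weighted
averages of monomials in the means and covariances. The moments of the mixture
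determine these averages even when the parameters are complex. Hilbert's
Nullstellensatz turns this qualitative fact into a polynomial identity, and the
identity gives a polynomial error bound.

Each average can be estimated from a bounded number of coordinates and does not
depend on the order of the components. So components never have to be matched
across projections. One eigendecomposition and a grid search then recover the
mixture.
\end{abstract}

\section{Introduction}

Fitting a Gaussian mixture by its moments goes back to Pearson~\cite{pearson}.
Whether a mixture of $k$ Gaussians in $\R^n$ can be learned in time polynomial in
$n$ was first studied by Dasgupta~\cite{dasgupta}. His algorithm and its
successors, such as the spectral algorithm of Vempala and Wang~\cite{vw}, need
well-separated components. Kalai, Moitra and Valiant~\cite{kmv} removed this
requirement for $k=2$. Belkin and Sinha~\cite{bs} and, independently, Moitra and
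Valiant~\cite{mv} removed it for every fixed $k$. Later, Liu and Moitra~\cite{lm}
and Bakshi et al.~\cite{bakshi} gave algorithms that tolerate corrupted samples.
In fixed dimension, minimax rates were recently obtained by Zhang~\cite{zhang}.

A proof of polynomial learnability has two tasks. It must show that close moments
force close parameters with only a polynomial loss, and it must find those
parameters in a space too large to search. Table~\ref{tab} lists how these tasks
have been handled.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.3cm}|p{5.3cm}|p{6.3cm}|}\hline
Author & From moments to parameters & High dimension\\ \hline
Belkin--Sinha \cite{bs} & Hilbert basis theorem, quantifier elimination, root
bounds & Search for a separating coordinate plane, matching across
projections\\ \hline
Moitra--Valiant \cite{mv} & Deconvolution, counting zeros by the heat equation &
Random projections, matching across projections, recursive clustering\\ \hline
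Liu--Moitra \cite{lm} & Explicit identities from differential operators &
Sum-of-squares relaxations, clustering\\ \hline
{\bf This paper} & Nullstellensatz & One eigendecomposition\\ \hline
\end{tabular}
\caption{Tools used to learn mixtures of $k$ arbitrary Gaussians. The results
of~\cite{mv,lm} are in total variation distance, and~\cite{lm} allows corruptions.
Some of their machinery serves those aims.}
\label{tab}
\end{table}

In this paper we prove the main theorem of Belkin and Sinha
\cite[Theorem~3.1]{bs}, including the polynomial running time. Both tasks become
easy after a change in what is estimated. Regard the $i$th component as a point
$x_i=(\mu_i,\Sigma_i)$ with weight $w_i$. We begin by estimating the
\emph{parameter moments}
\[
\sum_{i=1}^k w_i f(x_i),\qquad f \text{ a monomial}.
\]
Such a sum is a polynomial in the parameters, and it is determined by the moments
of the mixture without exception: components may be permuted, may coincide, may
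have weight zero, and may be complex. This is exactly the hypothesis of the
Nullstellensatz, which settles the first task. It also means that the sum can be
estimated from the few coordinates that occur in $f$, whether or not those
coordinates separate the components. What remains of the second task is to recover
$k$ weighted points from their moments, which is elementary.

Several ingredients come from earlier work. Polynomial families, the ideal of
moment differences, the grid search and the use of coordinate marginals are all
in~\cite{bs}. The closest relatives of our identity~\eqref{eq:cert} are those of
Liu and Moitra~\cite{lm}, who explicitly write certain products of parameter
differences as polynomial combinations of moment differences. Their differential
operators refine the classical argument that we use, in its qualitative form only,
in Lemma~\ref{lem:inv}. Parameter moments serve as an intermediate target in Wang,
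Chaganty and Liang~\cite{wcl}. For mixtures with a known common covariance they
have unbiased estimators, and recovery from them is well understood.
Lemma~\ref{lem:search} adapts the spectral projection and search used for such
mixtures~\cite{vw,dwyz,hc}, and Lemma~\ref{lem:compare} is an interpolation
argument in the manner of Wu and Yang~\cite{wy}. Searches over low-dimensional
spaces of covariances appear in~\cite{bakshi,cks}. Our contribution is to obtain
the parameter moments for \emph{arbitrary unknown} covariances from the
Nullstellensatz, and the short proof that results.

\medskip
\noindent{\bf Outline.}\\
{\bf Section~\ref{sec:inv}.} We define the moment invariants of a polynomial family
and show that each can be learned in polynomial time.

\noindent{\bf Section~\ref{sec:gauss}.} We state the main result,
Theorem~\ref{thm:main}. We check that parameter moments are moment invariants, show
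how to recover weighted points from them, and prove the theorem.

\noindent{\bf Section~\ref{sec:concl}} discusses the scope of the argument. No
result of the papers above is assumed. The Nullstellensatz itself has a
one-paragraph proof, which we recall in Appendix~\ref{app:null}.

\section{Learning Invariants of Polynomial Families}\label{sec:inv}

Let $p_\theta$, $\theta\in\Theta\subset\R^m$, be a family of distributions on
$\R^l$ whose raw moments $M_\alpha(\theta)=\int \xi^\alpha\,dp_\theta(\xi)$,
$\alpha\in\mathbb Z_{\ge0}^l$, are given by real polynomials in $\theta$.
Following~\cite{bs}, we call it a \emph{polynomial family}. We fix the polynomials
$M_\alpha$. They can then be evaluated at any point of $\C^m$, whether or not that
point describes a distribution.

\subsection{Moment Invariants}

\begin{defn}
A real polynomial $g$ in $m$ variables is a \emph{moment invariant} if
$g(\theta)=g(\omega)$ whenever $\theta,\omega\in\C^m$ satisfy
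$M_\alpha(\theta)=M_\alpha(\omega)$ for all $\alpha$.
\end{defn}

\begin{theorem}[Hilbert's Nullstellensatz]\label{thm:null}
If a complex polynomial $h$ vanishes at every common complex zero of a set of
polynomials, then some power of $h$ lies in the ideal generated by that set.
\end{theorem}

For a moment invariant $g$, we apply this to $h=g(\theta)-g(\omega)$ and the
polynomials $M_\alpha(\theta)-M_\alpha(\omega)$. We get an integer $s\ge1$, a
finite set $J$ and polynomials $a_\alpha$ such that
\begin{equation}\label{eq:cert}
\bigl(g(\theta)-g(\omega)\bigr)^s
=\sum_{\alpha\in J}a_\alpha(\theta,\omega)\,
\bigl(M_\alpha(\theta)-M_\alpha(\omega)\bigr).
\end{equation}
This identity says both which moments to estimate and how accurately.

\subsection{Learning a Moment Invariant}

\begin{theorem}\label{thm:inv}
Fix a polynomial family and a moment invariant $g$. There is an algorithm that,
given $B\ge1$, $\tau,\delta\in(0,1)$ and samples from $p_\theta$ with
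$\theta\in[-B,B]^m$, estimates $g(\theta)$ within $\tau$ with probability at least
$1-\delta$. It uses $\poly(B,\frac1\tau,\frac1\delta)$ samples and operations.
\end{theorem}

\begin{proof}
Only finitely many fixed polynomials occur in~\eqref{eq:cert}. So there is
$L=\poly(B)\ge1$ such that, for arguments in $[-B,B]^m$, we have
$\sum_{\alpha\in J}|a_\alpha|\le L$, and for each $\alpha\in J$ we have
$|M_{2\alpha}|\le L$ and $M_\alpha$ is $L$-Lipschitz in the maximum norm. Put
$\eta=\tau^s/(3L)$.

Compute the empirical moments $\hat M_\alpha$, $\alpha\in J$, from
$\lceil |J|L/(\eta^2\delta)\rceil$ samples. The variance of $\xi^\alpha$ is at most
$M_{2\alpha}(\theta)\le L$. By Chebyshev's inequality, with probability at least
$1-\delta$ every $\hat M_\alpha$ is within $\eta$ of $M_\alpha(\theta)$.

Output $g(\omega)$, where $\omega$ minimizes
$\max_{\alpha\in J}|M_\alpha(\omega)-\hat M_\alpha|$ over a grid of mesh $\eta/L$
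in $[-B,B]^m$. The grid has polynomial size, and its point nearest to $\theta$
shows that the minimum is at most $2\eta$. Hence
$|M_\alpha(\theta)-M_\alpha(\omega)|\le3\eta$ for $\alpha\in J$,
and~\eqref{eq:cert} gives $|g(\theta)-g(\omega)|^s\le3L\eta=\tau^s$.
\end{proof}

\section{Gaussian Mixtures in High Dimension}\label{sec:gauss}

Fix $k$. From now on, all constants and all polynomial bounds depend on $k$ alone.
Let $p_\theta=\sum_{i=1}^k w_iN(\mu_i,\Sigma_i)$ be a mixture in $\R^n$. We write
\[
x_i=(\mu_i,\Sigma_i)\in\R^d,\quad d=n+n^2,\qquad
\theta=(x_1,w_1,\ldots,x_k,w_k),
\]
and use the Euclidean norm, which on matrices is the Frobenius norm. A parameter
vector is \emph{valid} if its weights form a probability vector and its matrices
are symmetric positive semidefinite. Let $\Theta$ be the set of valid $\theta$ with
$\|\theta\|\le B$. As in~\cite{bs}, the ball is taken to be large enough; here
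$B\ge2$ will do. The \emph{radius of identifiability} $\fR(\theta)$ is the supremum
of those $r\ge0$ for which $\omega\mapsto p_\omega$ is injective on
$\{\omega\in\Theta:\|\omega-\theta\|<r\}$.

\begin{theorem}[Belkin--Sinha]\label{thm:main}
There is a deterministic algorithm with the following property. Let
$\theta\in\Theta$ have $\fR(\theta)>0$, and let $\epsilon>0$ and $0<\delta<1$. Given
$B$, $\epsilon$, $\delta$ and
\[
\poly\left(n,\ \max\left(\frac1\epsilon,\frac1{\fR(\theta)}\right),\
\frac1\delta,\ B\right)
\]
samples from $p_\theta$, it outputs $\hat\theta\in\Theta$ such that, with
probability greater than $1-\delta$, some permutation $\sigma$ satisfies
\[
\sum_{i=1}^k\left(\|\mu_i-\hat\mu_{\sigma(i)}\|^2
+\|\Sigma_i-\hat\Sigma_{\sigma(i)}\|^2
+|w_i-\hat w_{\sigma(i)}|^2\right)\le\epsilon^2 .
\]
The number of operations is polynomial in the same quantities,\footnote{We count
operations on real numbers and treat the diagonalization of a symmetric matrix as a
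polynomial-time step. No eigenvalue gap is used, so it is enough to diagonalize a
nearby matrix, as numerical methods do.} and the algorithm need not know
$\fR(\theta)$.
\end{theorem}

Subsection~\ref{sub:gauss} contains the two facts about Gaussian mixtures that we
need. Subsection~\ref{sub:points} deals with arbitrary weighted points, and
Subsection~\ref{sub:proof} combines the two.

\subsection{Two Properties of Gaussian Mixtures}\label{sub:gauss}

Consider mixtures of $k$ Gaussians in $\R^l$. As parameters we take all $k$ weights,
the means, and the entries of the covariances on and above the diagonal. For
$x=(\mu,\Sigma)$ put $q_x(t)=\mu^Tt+\frac12t^T\Sigma t$. The moment generating
function is
\begin{equation}\label{eq:mgf}
\sum_\alpha M_\alpha(\theta)\frac{t^\alpha}{\alpha!}
=\sum_{i=1}^k w_i\,e^{q_{x_i}(t)}.
\end{equation}
Expanding the right side defines the $M_\alpha$ as polynomials in $\theta$.
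Then~\eqref{eq:mgf} holds for all complex weights, means and symmetric matrices.

\begin{lemma}\label{lem:inv}
For every real polynomial $f$, the sum $\sum_i w_if(x_i)$ is a moment invariant.
\end{lemma}

\begin{proof}
It suffices to show that the functions $e^{q_x}$, for distinct complex $x$, are
linearly independent. Indeed, by~\eqref{eq:mgf} two parameter vectors with the same
moments then put the same total weight on each point $x$, and so they give the same
sum.

Distinct points give distinct polynomials $q_1,\ldots,q_r$, all vanishing at $0$.
Choose $u\in\C^l$ at which their values are distinct, and put $Q_j(z)=q_j(zu)$ for
$z\in\C$. No two of the $Q_j$ differ by a constant. We show by induction on $r$
that a relation $\sum_{j\le r}P_je^{Q_j}=0$ with polynomials $P_j(z)$ forces all
$P_j=0$. This is clear for $r=1$. For $r>1$, divide by $e^{Q_r}$ and differentiate
until $P_r$ disappears. For $j<r$, each differentiation replaces the coefficient $P$
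of $e^{Q_j-Q_r}$ by $P'+(Q_j-Q_r)'P$. This is nonzero if $P$ is, because the second
term has higher degree than the first. By induction $P_j=0$ for all $j<r$, and hence
$P_r=0$ as well.
\end{proof}

The second fact unpacks the definition of $\fR(\theta)$. It is a crude form of one
direction of \cite[Proposition~3.3]{bs}.

\begin{lemma}\label{lem:radius}
If $\gamma\le\min(\fR(\theta),1)$, then $w_i\ge\gamma/2$ for all $i$ and
$\|x_i-x_j\|\ge\gamma$ for all $i\ne j$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Call $\theta'\in\Theta$ \emph{degenerate} if it has a
zero weight or two equal points. Injectivity fails in every neighborhood of such a
$\theta'$: scale its points down slightly to enter the open ball, and then move a
mean of weight zero or shift weight between the equal points. Hence
$\gamma\le\|\theta-\theta'\|$.

Replacing $x_i$ and $x_j$ by their midpoint gives a degenerate $\theta'$ within
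$\|x_i-x_j\|$ of $\theta$. Moving all of $w_i$ to another component increases
$\|\theta\|^2$ by at most $2w_i$. If this leaves the ball, then the vector
$(x_1,\ldots,x_k)$ has length at least $\sqrt3$, and shortening it by $w_i$ brings us
back. Either way we get a degenerate $\theta'$ within $2w_i$ of $\theta$.
\end{proof}

\subsection{Recovering Weighted Points from Their Moments}\label{sub:points}

A \emph{configuration} $\omega=(y_1,v_1,\ldots,y_k,v_k)$ consists of points
$y_i\in\R^d$ of norm at most $B$ and weights $v_i\in[0,1]$. Every $\theta\in\Theta$
is a configuration. Let $\mathcal F$ be the set of monomials on $\R^d$ of degree at
most $D=2k^2$, so that $|\mathcal F|\le(d+1)^D$. We put
\[
\omega(f)=\sum_{i=1}^k v_if(y_i),\qquad
\Delta(\theta,\omega)=\max_{f\in\mathcal F}|\theta(f)-\omega(f)|.
\]
The first lemma finds a configuration with nearly the right moments. The second
shows that any such configuration has its weight in the right places.

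\begin{lemma}[Search]\label{lem:search}
Let $0<\tau<1$. Given numbers $\hat m_f$ within $\tau$ of $\theta(f)$ for all
$f\in\mathcal F$, one can find in $\poly(d,B,\frac1\tau)$ operations a configuration
$\omega$ with $\Delta(\theta,\omega)\le CB^D\sqrt{d\tau}$, where $C\ge1$ is a
constant.
\end{lemma}

\begin{proof}
The quadratic monomials give a symmetric estimate $\hat A$ of the matrix
$A=\sum_iw_ix_ix_i^T$, with error at most $d\tau$ in operator norm. Let $V$ be the
span of $k$ top orthonormal eigenvectors of $\hat A$ (all of them if $d\le k$). As
candidates we take the configurations with points in $V$ whose weights, and whose
coordinates in this basis, are multiples of $\tau$. There are at most
$(3B/\tau)^{k^2+k}$ of them. Output the candidate $\omega$ that minimizes
$\max_{f\in\mathcal F}|\omega(f)-\hat m_f|$.

Since $A$ has rank at most $k$, all eigenvalues of $\hat A$ after the $k$th are at
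most $d\tau$. So every unit vector $u\perp V$ satisfies
\[
w_i\langle u,x_i\rangle^2\le u^TAu\le u^T\hat Au+d\tau\le2d\tau .
\]
As $w_i\le1$, it follows that $w_i\operatorname{dist}(x_i,V)\le\sqrt{2d\tau}$.
Project each $x_i$ to $V$, and round all coordinates and weights toward zero. This
gives a candidate $\omega^*$ with $|w_i-v_i^*|\le\tau$ and
$w_i\|x_i-y_i^*\|\le\sqrt{2d\tau}+\sqrt k\,\tau$. On the ball of radius $B$, each
$f\in\mathcal F$ is bounded by $B^D$ and is $DB^D$-Lipschitz. Therefore
\[
|\theta(f)-\omega^*(f)|
\le\sum_i\Bigl(w_i|f(x_i)-f(y_i^*)|+|w_i-v_i^*|\,|f(y_i^*)|\Bigr)
\le kDB^D\bigl(\sqrt{2d\tau}+\sqrt k\,\tau+\tau\bigr).
\]
Finally, $\Delta(\theta,\omega)\le\Delta(\theta,\omega^*)+2\tau$ by the choice of
$\omega$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $Z$ be the set of all points of two configurations $\theta$ and $\omega$, and
let $0<\rho\le1$. If a nonempty set $U\subset Z$ is at distance at least $\rho$ from
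$Z\setminus U$, then the total weights that $\theta$ and $\omega$ put on $U$ differ
by at most $(5dB^2/\rho^2)^{k^2}\Delta(\theta,\omega)$.
\end{lemma}

\begin{proof}
The polynomial
\[
h(x)=\prod_{b\in Z\setminus U}
\left(1-\prod_{a\in U}\frac{\|x-a\|^2}{\|b-a\|^2}\right)
\]
equals $1$ on $U$ and $0$ on $Z\setminus U$. Since $|Z|\le2k$, we have
$|U|\,|Z\setminus U|\le k^2$, so $h$ has degree at most $D$. The difference of
weights is thus $|\theta(h)-\omega(h)|\le|h|_1\,\Delta(\theta,\omega)$, where
$|h|_1$ is the sum of the absolute values of the coefficients. This norm is
submultiplicative, and for $\|x-a\|^2$ it equals $\sum_j(1+|a_j|)^2\le4dB^2$. So each
outer factor of $h$ has norm at most
$1+(4dB^2/\rho^2)^{|U|}\le(5dB^2/\rho^2)^{|U|}$, and the bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

Suppose first that we know a positive $\gamma\le\min(\epsilon,\fR(\theta),1)$. Define
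$\rho$ and $\tau$ by
\[
\rho=\frac{\gamma}{4k^2},\qquad
\left(\frac{5dB^2}{\rho^2}\right)^{k^2}CB^D\sqrt{d\tau}=\rho .
\]
Then $\tau<1$ and $\frac1\tau=\poly(n,B,\frac1\gamma)$.

\medskip
\noindent{\bf Step 1: Estimating the parameter moments.}
The constant monomial has $\theta(1)=1$. Any other $f\in\mathcal F$ involves entries
of $\mu$ and $\Sigma$ whose indices lie in a set of $l\le2D$ coordinates of $\R^n$.
The marginal of $p_\theta$ on these coordinates is a Gaussian mixture in $\R^l$, with
the same weights and with the corresponding subvectors and submatrices as means and
covariances. By Lemma~\ref{lem:inv}, $\theta(f)$ is a moment invariant of this
marginal family. We use Theorem~\ref{thm:inv} to estimate it within $\tau$, with
failure probability at most $\delta/(2|\mathcal F|)$.

Once the coordinates are renumbered $1,\ldots,l$, the pair $(l,f)$ comes from a
finite list that depends only on $k$. So a single polynomial, independent of $n$,
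bounds the cost of each call. With $\poly(n,B,\frac1\gamma,\frac1\delta)$ samples and
operations in total, all the estimates are accurate with probability at least
$1-\delta/2$. We assume from now on that they are.

\medskip
\noindent{\bf Step 2: Recovering the components.}
Apply Lemma~\ref{lem:search} to get $\omega=(y_1,v_1,\ldots,y_k,v_k)$. We claim that
$\omega$ is within $\gamma/2$ of a reordering of $\theta$.

Join two of the points $x_1,\ldots,x_k,y_1,\ldots,y_k$ if they are less than $\rho$
apart, and let $U_i$ be the connected component of $x_i$ in this graph. Its diameter
is at most $(2k-1)\rho<\gamma$. By Lemma~\ref{lem:radius}, the sets $U_1,\ldots,U_k$
are therefore disjoint, and $\theta$ puts weight $w_i\ge\gamma/2>\rho$ on $U_i$. By
Lemma~\ref{lem:compare} and the choice of $\tau$, the weight that $\omega$ puts on
$U_i$ is within $\rho$ of $w_i$, and so it is positive. Each of the $k$ disjoint sets
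$U_i$ thus contains $y_j$ for at least one index $j$, and hence for exactly one,
$j=\sigma(i)$. Then $\sigma$ is a permutation and
\[
\sum_{i=1}^k\left(\|x_i-y_{\sigma(i)}\|^2+|w_i-v_{\sigma(i)}|^2\right)
\le k\bigl((2k-1)^2+1\bigr)\rho^2\le\frac{\gamma^2}{4},
\]
as claimed.

The set $\Theta$ is closed and convex and contains every reordering of $\theta$. So
the point of $\Theta$ nearest to $\omega$ satisfies the same bound. We output a point
$\hat\theta\in\Theta$ within $\gamma/2$ of it, computed as in
Appendix~\ref{app:proj}. The total error is at most $\gamma\le\epsilon$.

\medskip
It remains to choose $\gamma$ without knowing $\fR(\theta)$. The procedure above
uses at most $(nB/(\gamma\delta))^c$ samples and operations, for a constant integer
$c$. Given $T$ samples, we run it with the smallest
$\gamma\in\{1,\frac12,\frac14,\ldots\}$ for which this number is at most $T$. Put
$\gamma_0=\min(\epsilon,\fR(\theta),1)$. Then $\gamma\le\gamma_0$ as soon as
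$T\ge(2nB/(\gamma_0\delta))^c$, which is a polynomial of the required form. \qed

\section{Conclusion and Discussion}\label{sec:concl}

We have derived the polynomial learnability of Gaussian mixtures from three
properties. The moments are polynomials in the parameters, the moment generating
functions of distinct complex components are linearly independent, and each
parameter is visible in a marginal of bounded dimension. Identifiability enters only
in Step~2, to place the true components in different sets $U_i$. Without it, the same
argument shows that $\omega$ and $\theta$ put nearly equal weight on every connected
component of the graph.

Belkin and Sinha reach their theorem through a general result on polynomial families
in fixed dimension \cite[Theorem~2.8]{bs}. We bypass that result and do not reprove
it. Theorem~\ref{thm:inv} asks for uniqueness over $\C$, which Gaussian mixtures
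have but some identifiable families lack. For example, $\theta$ is not a moment
invariant of $N(\theta^3,1)$.

As in~\cite{bs}, the degree of the final polynomial is not explicit. It is computable
from $k$: for given $s$, $J$ and a bound on the degrees of the $a_\alpha$,
identity~\eqref{eq:cert} is a linear system with rational coefficients, and one can
try larger and larger choices until it is solvable. We make no claim about sharp
rates or corrupted samples.

\appendix
\section*{Appendix}

\section{Proof of the Nullstellensatz}\label{app:null}

This is the classical argument for an uncountable field, combined with
Rabinowitsch's trick. Let $I\subset\C[z_1,\ldots,z_r]$ be an ideal that contains no
power of $h$. Then the ring $(\C[z]/I)[1/h]$ is nonzero. Its quotient by a maximal
ideal is a field $K\supset\C$, spanned over $\C$ by the images of the countably many
elements $z^\beta h^{-j}$. Any $u\in K\setminus\C$ would be transcendental over $\C$,
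and the uncountably many elements $1/(u-a)$, $a\in\C$, would be linearly independent.
Hence $K=\C$. The images of $z_1,\ldots,z_r$ form a point of $\C^r$ at which $I$
vanishes and $h$ does not. This proves Theorem~\ref{thm:null}. \qed

\section{Computing the Nearest Point of $\Theta$}\label{app:proj}

Let $\Pi$ be the nearest-point map onto the closed convex set of all valid parameter
vectors. It projects the weights onto the simplex, symmetrizes each matrix and
replaces its negative eigenvalues by zero. It is $1$-Lipschitz, and
$\|\Pi(0)\|\le1<B$.

If $\|\Pi(\omega)\|\le B$, then $\Pi(\omega)$ is the point we want. Otherwise, bisect
$[0,1]$, keeping endpoints $\lambda_-<\lambda_+$ with
$\|\Pi(\lambda_-\omega)\|\le B<\|\Pi(\lambda_+\omega)\|$. Some
$\lambda\in[\lambda_-,\lambda_+]$, necessarily positive, has
$\|\Pi(\lambda\omega)\|=B$. The point $\Pi(\lambda\omega)$ minimizes
$\lambda\|\theta'-\omega\|^2+(1-\lambda)\|\theta'\|^2$ over valid $\theta'$, because
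this expression differs from $\|\theta'-\lambda\omega\|^2$ by a constant. It also
maximizes the second term over $\Theta$, so it minimizes the first term over
$\Theta$. It is therefore the point of $\Theta$ nearest to $\omega$. We output
$\Pi(\lambda_-\omega)\in\Theta$, which is within
$(\lambda_+-\lambda_-)\|\omega\|$ of it. This error falls below $\gamma/2$ after
$O(\log(B/\gamma))$ bisections.

\end{document}
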